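# FOLLOWING A NOISY IMPROVEMENT: A QUARTER-POWER LAW FOR PROXIMAL ASCENT TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proximal ascent target $\pi^\star=(1+\epsilon g)\pi_0$ improves on the behavior policy when $g$ is aligned with the true advantage. Sign and standardized targets, however, take a step of size $\epsilon$ even where the advantage estimate is pure noise. We ask how large $\epsilon$ can be when alignment holds only on average, and determine the answer up to universal constants. For bounded directions that are independent across states, the worst-case expected loss of normalized return is $\Theta(\min\{1,\epsilon^2/\sqrt{1-\gamma}\})$. The critical step size is therefore $(1-\gamma)^{1/4}$, for any number of states. This exceeds the scale $(1-\gamma)^{1/2}$, which no bound valid for every realization of the noise can pass. A general tight law interpolates between the two scales through the size of the tilt and the extent of the noise correlations. For the sign target of PPO with Gaussian errors of scale $\tau$, the worst-case loss is $\Theta(\min\{1,\epsilon^2/\sqrt{1-\gamma},\epsilon^3\tau\})$.

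## 1 INTRODUCTION

Many policy optimization methods construct an improved target policy and then fit a model to it. Follow-the-Improvement RL (FIRL; Anonymous, 2027) studies targets of the form $\pi^\star=(1+\epsilon g)\pi_0$. These include the sign target behind PPO and BPO (Schulman et al., 2017; Ao et al., 2026) and a clipped, standardized advantage. FIRL guarantees improvement from a small tracking loss under two conditions: $g$ is aligned with the exact advantage, and $\epsilon<\sqrt{(1-\gamma)/\gamma}$. It leaves estimation error unmodeled.

That omission matters for these targets, because they ignore the scale of the advantage. An uninformative estimate yields a full step in a random direction, and the policy repeats the same error whenever it returns to the state. *At what step size does such noise begin to damage the return, even though it averages to zero?* Two lines of work bear on this question.

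The first, *worst-case perturbation analysis*, controls every policy in a neighborhood of $\pi_0$. It includes trust-region bounds (Kakade & Langford, 2002; Schulman et al., 2015) and entrywise bounds for Markov chains (O'Cinneide, 1993; Thiede et al., 2015). These results cover arbitrary dynamics but cannot exploit cancellation between errors at different states.

The second, *random walks in random environments*, does exploit independence (Kalikow, 1981; Sinai, 1982; Sabot, 2004). On a line, independent tilts of size $\epsilon$ become significant after about $\epsilon^{-4}$ steps. These works concern lattices, whereas a Markov decision process (MDP) can have any geometry.

We show that the time scale of the line is the worst case over all MDPs. Our contributions are:

- **A guarantee for noisy targets.** We bound the bias and fluctuations of the return for general dynamics and locally correlated noise (Theorem 1). For locally fitted policies, FIRL's step-size condition is then needed only for the mean target (Corollary 1).
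- **Matching lower bounds.** The bias bound is tight in all its parameters (Theorem 3). For independent bounded tilts, so is the fluctuation scale (Proposition 2).
- **Consequences for specific targets.** We determine the worst-case loss of the sign target at every noise level (Theorem 2). We also show that the clipped-linear target can fail at much smaller steps.

## 2 PRELIMINARIES

**Markov decision processes.** The state and action sets are finite, and the available actions may depend on the state. Rewards satisfy $|r|\le1$, the discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. The behavior policy $\pi_0$ has full support.

We treat discounting as killing: after each reward, the trajectory ends with probability $1-\gamma$. Let $N_\pi(s)$ be the expected number of visits to $s$, and let $N_\pi(B)=\sum_{s\in B}N_\pi(s)$. The occupancy $d_\pi=N_\pi/H$ is also the law of the last state visited.

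**Value functions.** We write $V_\pi,Q_\pi,A_\pi$ for values, action values and advantages, and $\sigma_\pi(s)^2=\mathbb E_{a\sim\pi}[A_\pi(s,a)^2]$. Let $G$ be the total reward before killing. The variables $A_\pi(s_t,a_t)$ are among the orthogonal increments of the Doob martingale of $G$. This gives the standard total-variance bound (cf. Azar et al., 2013)

$$\sum_sN_\pi(s)\sigma_\pi(s)^2\le\mathbb E[G^2]\le2H^2.\tag{1}$$

**Policy performance.** The expected return is $\eta(\pi)$, and $J(\pi)=\eta(\pi)/H\in[-1,1]$ is its normalized version. The performance difference lemma (Kakade & Langford, 2002) states

$$\eta(\pi')-\eta(\pi)=\sum_sN_{\pi'}(s)\sum_a(\pi'-\pi)(a\mid s)\,A_\pi(s,a).\tag{2}$$

Bold symbols $\mathbf E,\mathbf P,\mathbf{Var}$ refer to the noise in the target. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 NOISY PROXIMAL ASCENT TARGETS

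### 3.1 OVERVIEW

We compare a random target with its mean. The state space is divided into **cells** that carry independent noise (Section 3.2). We expand the return to first order in the policy on one cell and bound the remainder (Section 3.3). The first-order terms cancel in expectation, and equation 1 controls the sum of the remainders (Section 3.4). Each expansion is taken around an already perturbed policy, so the occupancy never has to stay close to $d_{\pi_0}$.

### 3.2 GENERAL NOISY TARGET

Let $\pi^\star=(1+\epsilon g)\pi_0$ with $g$ random, and let $\bar\pi=\mathbf E[\pi^\star]$ be the **mean target**.

**Assumption 1** (Bounded tilt)**.** *For every realization and every state, $\mathbb E_{\pi_0}[g]=0$, $\mathbb E_{\pi_0}[g^2]\le1$ and $|g|\le M$. Here $M\ge1$ and $\kappa:=\epsilon M\le2/3$.*

The first two conditions are FIRL's centering and normalization. Its alignment condition asks that the local gain $\Delta_s:=\epsilon\,\mathbb E_{\pi_0}[gA_{\pi_0}]$ be nonnegative at each state. We call the target **aligned in the mean** if $\mathbf E[\Delta_s]\ge0$ for all $s$. In that case $J(\bar\pi)\ge J(\pi_0)$ by equation 2.

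**Assumption 2** (Independent cells)**.** *There are disjoint sets of states, called cells, such that $g$ is deterministic outside the cells and its restrictions to the cells are mutually independent. A* patchwork *is a policy that equals $\bar\pi$ outside the cells and, on each cell, equals either $\bar\pi$ or a possible value of $\pi^\star$. We require that:*

1. *every cell has at most $k$ states;*
2. *under every patchwork and from every starting state, the expected number of visits to any one cell is at most $m$, where $m\le H$.*

Estimating each state's advantages from its own rollouts gives $k=1$. Arbitrary dependence is also covered, by a single cell with $m=H$. We define the **width** of the noise and the resulting error scale as

$$w:=\min\{kM,\sqrt m\},\qquad v:=\epsilon^2w\sqrt H.\tag{3}$$

### 3.3 CHANGING ONE CELL

For a patchwork $\pi$ and a cell $B$, put

$$U_B=\Big(N_\pi(B)\sum_{s\in B}N_\pi(s)\sigma_\pi(s)^2\Big)^{1/2}.$$

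By Cauchy–Schwarz and equation 1,

$$\sum_BU_B\le\sqrt2\,H^{3/2}.\tag{4}$$

**Lemma 1** (One-cell expansion)**.** *Let Assumptions 1 and 2 hold with $\epsilon w\le1/16$. Let $\pi,\pi'$ be patchworks that differ only on $B$, and set*

$$\ell=\sum_{s\in B}N_\pi(s)\sum_a(\pi'-\pi)(a\mid s)A_\pi(s,a).$$

*Then*

$$|\eta(\pi')-\eta(\pi)-\ell|\le49\,\epsilon^2w\,U_B,\tag{5}$$

$$|\eta(\pi')-\eta(\pi)|\le\min\{7\epsilon U_B,\ 10\,\epsilon wH\}.\tag{6}$$

The proof is in Appendix A.1.

### 3.4 GUARANTEE FOR NOISY TARGETS

The next theorem and its corollary are proved in Appendix A.2.

**Theorem 1** (Cost of noise)**.** *Under Assumptions 1 and 2, for every $x>0$,*

$$\big|\mathbf EJ(\pi^\star)-J(\bar\pi)\big|\le Cv,\qquad \mathbf P\big(|J(\pi^\star)-\mathbf EJ(\pi^\star)|>x\big)\le2e^{-x^2/(Cv)}.\tag{7}$$

*In particular, a target aligned in the mean satisfies $\mathbf EJ(\pi^\star)\ge J(\pi_0)-Cv$.*

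For constant $k$ and $M$, both the bias and the fluctuations vanish when $\epsilon\ll(1-\gamma)^{1/4}$. Since the reward is arbitrary, the theorem also gives $\|\mathbf Ed_{\pi^\star}-d_{\bar\pi}\|_1\le Cv$. Taking actions to be edges makes it a statement about random walks in random environments on any finite graph.

**Including the tracking loss.** Suppose the learned policy $\pi_\theta$ is fitted cell by cell and kept within the same bounds as the target. Let $\bar\epsilon^2=\max_s\chi^2(\bar\pi\|\pi_0)(s)$, so that $\bar\epsilon\le\epsilon$ measures only the systematic part of the step.

**Corollary 1** (Improvement with noise and imperfect fitting)**.** *Let $\pi^\star$ be aligned in the mean, with $\gamma(1+\bar\epsilon^2)<1$. Let the random policy $\pi_\theta$ satisfy Assumptions 1 and 2. With $\mathcal L(s)=\mathbf E\sum_a|\pi_\theta-\pi^\star|(a\mid s)$,*

$$\mathbf EJ(\pi_\theta)-J(\pi_0)\ge\mathbb E_{s\sim d_{\bar\pi}}\big[\mathbf E\Delta_s\big]-H\Big(\mathbb E_{d_{\pi_0}}[\mathcal L]+C_{\bar\epsilon}\sqrt{\mathbb E_{d_{\pi_0}}[\mathcal L^2]}\Big)-Cv,$$

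*where $C_{\bar\epsilon}^2=\gamma\bar\epsilon^2/(1-\gamma(1+\bar\epsilon^2))$.*

**Comparison with existing bounds.** Averaging the bound of Schulman et al. (2015) over the noise gives a loss of $O(\epsilon^2H^2)$, which requires $\epsilon\ll1-\gamma$. FIRL's occupancy bound gives $O(\epsilon\sqrt H)$, which requires $\epsilon\ll(1-\gamma)^{1/2}$. No bound that holds for every realization can improve the latter scale, by Theorem 3 with $w=\sqrt H$. Theorem 1 passes it by using independence.

Among statistical analyses, Mannor et al. (2007) give second-order approximations to the bias and variance of values in estimated models. Theorem 1 is non-asymptotic and has the optimal horizon dependence. Barua & Khodadadian (2026) analyze sampled natural policy gradient by replacing one stage's samples with their expectation, a device related to our interpolation. Their policies are time-indexed, so no row is used twice. For such policies, independent rows produce no bias relative to the mean policy.

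### 3.5 EXAMPLES OF NOISY TARGETS

Table 1 lists the **critical step size**, at which $v$ is of constant order. Theorem 3 shows that each entry is tight for its class.

Table 1: Width and critical step size, up to constants.

| Direction | Noise | Width | Critical $\epsilon$ |
|---|---|---|---|
| $M=O(1)$ | independent across states | $1$ | $(1-\gamma)^{1/4}$ |
| $M=O(1)$ | cells of $k\le\sqrt H$ states | $k$ | $k^{-1/2}(1-\gamma)^{1/4}$ |
| any | cells visited at most $m\ge2$ times in expectation | $\sqrt m$ | $((1-\gamma)/m)^{1/4}$ |
| any | arbitrary dependence | $\sqrt H$ | $(1-\gamma)^{1/2}$ |

**Reliable directions.** When the direction is right often enough, noise causes no expected loss relative to $\pi_0$. The following sufficient condition is an instance of the argument of Kalikow (1981).

**Proposition 1** (Reliability threshold)**.** *Let Assumption 1 hold with $g$ independent across states. If $\mathbf E[\Delta_s]\ge\kappa\,\mathbf E|\Delta_s|$ for all $s$, then $\mathbf EJ(\pi^\star)\ge J(\pi_0)$ at every discount. No smaller coefficient than $\kappa$ has this property.*

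For a binary direction that is right with probability $q$, the condition reads $\kappa\le2q-1$. This is the betting fraction of Kelly (1956).

**The sign target.** Let $\hat A=A_{\pi_0}+\tau Z$, where $\tau>0$ and the $Z(s,a)$ are independent standard Gaussians. The sign target uses $g=\operatorname{sign}\hat A-\mathbb E_{\pi_0}[\operatorname{sign}\hat A]$, so $k=1$ and $M=2$.

**Theorem 2** (Sign target at every noise level)**.** *For all $\gamma\in[1/2,1)$, $0<\epsilon\le1/3$ and $\tau>0$,*

$$\sup\big\{J(\pi_0)-\mathbf EJ(\pi^\star)\big\}=\Theta\Big(\min\big\{1,\ \epsilon^2\sqrt H,\ \epsilon^3\tau\big\}\Big).$$

*The supremum is over MDPs and behavior policies, and the implied constants are universal.*

The proofs are in Appendices A.3 and A.4. The usual argument notes that a wrong sign costs at most the estimation error, which gives a loss of order $\epsilon\tau$. Theorem 2 gains a factor $\epsilon^2$. If $\tau^2$ is inversely proportional to the number of rollouts, this reduces the rollouts needed for a given loss tolerance by a factor $\epsilon^{-4}$.

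**The clipped-linear target.** FIRL clips the standardized advantage at $1/(2\epsilon)$, so $M$ is of order $1/\epsilon$. This loses the quarter power even with a single noisy state.

Let $H\ge3$. A zero-reward state has two actions: stay, or move to an absorbing state with reward $1$. Let $\pi_0(\text{move})=1/(H-1)$, and suppose $\nu:=\epsilon\sqrt{H-2}\le1/2$. Centering and standardizing the estimates gives $g(\text{move})=\xi\sqrt{H-2}$, where $\xi$ is the sign of the estimated gap. Clipping is inactive, so

$$J(\pi^\star)=\frac{1+\nu\xi}{2+\nu\xi},\qquad J(\pi_0)=\frac12.$$

As $\tau\to\infty$, the sign becomes fair and the expected loss tends to $\nu^2/(8-2\nu^2)\ge\epsilon^2(H-2)/8$. This is a constant at $\epsilon=1/(2\sqrt{H-2})$. By Theorem 1, clipping at a fixed level instead restores the scale $(1-\gamma)^{1/4}$.

## 4 LOWER BOUNDS

We address two questions. **(Q1)** Is the bias bound tight in all its parameters? **(Q2)** Are fluctuations of order $\epsilon H^{1/4}$ attained?

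### 4.1 BIAS (Q1)

**Theorem 3** (Matching lower bound)**.** *Fix $\gamma\in[1/2,1)$, an integer $k\ge1$, $M\ge1$, $2\le m\le H$ and $0<\epsilon\le2/(3M)$. There is an MDP and a target satisfying Assumptions 1 and 2, with $\bar\pi=\pi_0$, such that*

$$\mathbf EJ(\pi^\star)\le J(\pi_0)-c\min\{1,v\}.$$

In the construction (Appendix A.4), the reward is proportional to a height that is a martingale under $\pi_0$. The trajectory passes through a sequence of small components, each of which uses its noise more than once. For $k=M=1$, the reuse creates a downward drift of order $\epsilon^2$ per step. Over $H$ steps, the drift $\epsilon^2H$ matches the diffusive spread $\sqrt H$ at $\epsilon=H^{-1/4}$.

### 4.2 FLUCTUATIONS (Q2)

**Proposition 2** (The line attains the fluctuation scale)**.** *Let $\epsilon\le2/3$ and $\epsilon^2\sqrt H\le1$. A nearest-neighbor walk with independent fair tilts, for which $k=M=1$, satisfies $\mathbf{Var}\,J(\pi^\star)\ge c\,\epsilon^2\sqrt H$.*

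This example is the walk of Sinai (1982) on an interval. The proof is in Appendix A.5.

## 5 CONCLUSION

The worst-case cost of noise in a proximal ascent target is of order $\min\{1,\epsilon^2w/\sqrt{1-\gamma}\}$. Bounded, independent errors permit steps up to the scale $(1-\gamma)^{1/4}$. Long-range correlations, or large tilts on rare actions, bring the scale back to $(1-\gamma)^{1/2}$.

**Limitations and future work.** The results concern one update, and the constants are not optimized, so they give scaling laws rather than numerical clip ranges. Shared trajectories or a shared neural critic can correlate distant states. In that case only the last row of Table 1 is guaranteed to apply. Gradually decaying correlations and the accumulation of noise over iterations remain to be studied.

# A APPENDIX

## A.1 PROOF OF LEMMA 1

We begin with a standard excursion decomposition, of the kind used by Kalikow (1981). Fix a state $x$ and the policy at all other states, and write $p=\pi(\cdot\mid x)$. Define:

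- $h$, the probability of visiting $x$;
- $e(a)\ge1-\gamma$, the probability of never returning after playing $a$ at $x$;
- $n_s$, the expected number of visits to $s\ne x$ before $x$ is reached;
- $u_s(a)$, the expected number of visits to $s$ after playing $a$ at $x$ and before the next return.

None of these depends on $p$, and the Markov property gives

$$N_\pi(x)=\frac h{\langle p,e\rangle},\qquad N_\pi(s)=n_s+h\,\frac{\langle p,u_s\rangle}{\langle p,e\rangle}.\tag{8}$$

Thus, changing one row entrywise by factors in $[\lambda^{-1},\lambda]$ changes every $N_\pi(s)$ by a factor in $[\lambda^{-2},\lambda^2]$. This is a discounted analogue of the bound of O'Cinneide (1993).

By convexity, every patchwork satisfies the pointwise conditions of Assumption 1. Any two patchworks therefore satisfy, at every state,

$$\lambda^{-1}\le\frac{\pi'}{\pi}\le\lambda:=\frac{1+\kappa}{1-\kappa},\qquad \chi^2(\pi'\|\pi)=\mathbb E_{\pi_0}\Big[\frac{\epsilon^2(g'-g)^2}{1+\epsilon g}\Big]\le12\epsilon^2.\tag{9}$$

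All patchworks reach the same states, and we omit unreachable states below.

**Lemma 2** (Occupancy within a cell)**.** *In the setting of Lemma 1,*

$$\sum_{s\in B}\frac{(N_{\pi'}(s)-N_\pi(s))^2}{N_\pi(s)}\le(14\epsilon w)^2N_\pi(B).$$

*Proof.* *Case $w=kM$.* Here $k\kappa=\epsilon w\le1/16$, so $\log\lambda\le2.01\kappa$. Changing the rows of $B$ one at a time gives $|N_{\pi'}(s)/N_\pi(s)-1|\le\lambda^{2k}-1\le5\epsilon w$, which suffices.

*Case $w=\sqrt m$.* Run the killed chain under $\pi$. Let $L_t=\prod_{i<t}(\pi'/\pi)(a_i\mid s_i)$, frozen after killing, and let $Y_t=(L_t-1)^2$. Then $L_t$ is a martingale, and

$$N_{\pi'}(s)-N_\pi(s)=\mathbb E\sum_t\mathbf 1\{s_t=s\}(L_t-1).$$

By Cauchy–Schwarz, the sum in the lemma is at most $\sup_nW_n$, where $W_n=\mathbb E\sum_{t\le n}\mathbf 1_B(s_t)Y_t<\infty$.

Let $Y_t^*=\max_{i\le t}Y_i$, so $Y_0^*=0$. The Markov property, the bound $m$ and Doob's inequality give

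$$W_n\le\mathbb E\sum_{i=1}^n(Y_i^*-Y_{i-1}^*)\sum_{t\ge i}\mathbf 1_B(s_t)\le m\,\mathbb E[Y_n^*]\le4m\,\mathbb E[Y_n].$$

Orthogonality of martingale increments, equation 9 and $L_t^2\le2(1+Y_t)$ give

$$\mathbb E[Y_n]\le12\epsilon^2\,\mathbb E\sum_{t<n}\mathbf 1_B(s_t)L_t^2\le24\epsilon^2\big(N_\pi(B)+W_n\big).$$

Since $96m\epsilon^2\le1/2$, we conclude that $W_n\le192m\epsilon^2N_\pi(B)$. □

*Proof of Lemma 1.* Put $f(s)=\sum_a(\pi'-\pi)(a\mid s)A_\pi(s,a)$. Equation 9 gives $|f|\le\sqrt{12}\,\epsilon\sigma_\pi$, so $|\ell|\le\sqrt{12}\,\epsilon U_B$. By equation 2, Cauchy–Schwarz and Lemma 2,

$$|\eta(\pi')-\eta(\pi)-\ell|=\Big|\sum_{s\in B}(N_{\pi'}-N_\pi)(s)f(s)\Big|\le14\sqrt{12}\,\epsilon^2wU_B.$$

This proves equation 5. Adding the bound on $|\ell|$ and using $\epsilon w\le1/16$ proves the first bound in equation 6.

For the second bound, if $w=\sqrt m$, then equation 1 gives $U_B\le\sqrt2\,wH$. If $w=kM$, each state–action occupancy changes by a factor between $\lambda^{-3k}$ and $\lambda^{3k}$. The return then changes by at most $(\lambda^{3k}-1)H\le10\epsilon wH$. □

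## A.2 PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* If $\epsilon w>1/16$, then $v\ge\epsilon^2w^2>1/256$. Both claims then follow from $|J|\le1$ when $C$ is large enough. Assume therefore that $\epsilon w\le1/16$.

*Step 1 (bias).* For $t\in[0,1]$, form a random patchwork $\pi$ by using $\pi^\star$ on each cell independently with probability $t$, and $\bar\pi$ otherwise. Let $F(t)=\mathbf E\,\eta(\pi)$, so that $F(0)=\eta(\bar\pi)$ and $F(1)=\mathbf E\,\eta(\pi^\star)$.

Let $\tilde\pi$ be an independent copy of $\pi^\star$, and write $\pi^{B\leftarrow\mu}$ for $\pi$ with its rows on $B$ replaced by those of $\mu$. The expectation is affine in each cell's selection probability, so

$$F'(t)=\sum_B\mathbf E\big[\eta(\pi^{B\leftarrow\tilde\pi})-\eta(\pi^{B\leftarrow\bar\pi})\big].$$

Expand both returns around $\pi$ using equation 5. The term $\ell$ is affine in the replacement rows, and $\mathbf E[\tilde\pi\mid\pi]=\bar\pi$. The two linear terms therefore cancel in expectation. Equation 4 now gives

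$$|F'(t)|\le98\,\epsilon^2w\,\mathbf E\sum_BU_B\le139\,vH.$$

Integrate over $t$ and divide by $H$.

*Step 2 (concentration).* We use the following consequence of Boucheron et al. (2003, Corollary 3). Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be its value after resampling the $i$th variable. If $\sum_i(Z-Z^{(i)})^2\le b$ almost surely, then

$$\mathbf P(|Z-\mathbf EZ|>x)\le2e^{-x^2/(4b)}.$$

Apply this to $Z=J(\pi^\star)$, with one variable per cell. Multiplying the two bounds in equation 6 and using equation 4 gives

$$\sum_B(Z-Z^{(B)})^2\le\frac{70\epsilon^2w}{H}\sum_BU_B\le99\,v.\qquad\square$$

*Proof of Corollary 1.* Let $\bar\pi_\theta=\mathbf E\pi_\theta$. Theorem 1 gives $\mathbf EJ(\pi_\theta)\ge J(\bar\pi_\theta)-Cv$.

In equation 2, the advantage can be replaced by the action value, which is bounded by $H$. Jensen's inequality then gives $J(\bar\pi)-J(\bar\pi_\theta)\le H\,\mathbb E_{d_{\bar\pi}}[\mathcal L]$.

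Lemma 5 of Anonymous (2027) states that an aligned target with per-state $\chi^2$ divergence at most $\bar\epsilon^2$ satisfies $\chi^2(d_{\bar\pi}\|d_{\pi_0})\le C_{\bar\epsilon}^2$ whenever $\gamma(1+\bar\epsilon^2)<1$. As in that paper, Cauchy–Schwarz yields

$$\mathbb E_{d_{\bar\pi}}[\mathcal L]\le\mathbb E_{d_{\pi_0}}[\mathcal L]+C_{\bar\epsilon}\sqrt{\mathbb E_{d_{\pi_0}}[\mathcal L^2]}.$$

Finally, $J(\bar\pi)-J(\pi_0)=\mathbb E_{d_{\bar\pi}}[\mathbf E\Delta_s]$ by equation 2. □

## A.3 PROOFS OF PROPOSITION 1 AND THE UPPER BOUND IN THEOREM 2

Suppose the rows of $g$ are independent. Apply equation 8 at $s$, and set $N^\circ(s)=h/\langle\pi_0(\cdot\mid s),e\rangle$. This depends only on the other rows, so it is independent of $\Delta_s$. Moreover, $N_{\pi^\star}(s)=N^\circ(s)/(1+u)$ for some $|u|\le\kappa$.

For every real $y$, we have $y/(1+u)\ge(y-\kappa|y|)/(1-\kappa^2)$. Equation 2 therefore gives

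$$\mathbf E\,\eta(\pi^\star)-\eta(\pi_0)\ge\sum_s\mathbf E[N^\circ(s)]\,\frac{\mathbf E\Delta_s-\kappa\,\mathbf E|\Delta_s|}{1-\kappa^2},\qquad \sum_sN^\circ(s)\le(1+\kappa)H.\tag{10}$$

*Proof of Proposition 1.* Sufficiency follows from equation 10.

For sharpness, take one state with two equiprobable actions. The first earns $1$ and moves to an absorbing zero-reward state. The second earns $-1$ and stays. Then $\eta(\pi_0)=0$ and the advantages are $(1,-1)$.

Let $g=\xi\cdot(1,-1)$, where $\xi=\pm1$ has mean $\alpha\in[0,\kappa)$ and $\kappa=\epsilon$. Then $\mathbf E\Delta=\alpha\,\mathbf E|\Delta|$ and

$$\eta(\pi^\star)=\frac{2\kappa\xi}{2-\gamma+\gamma\kappa\xi}.$$

Its mean has the sign of $(2-\gamma)\alpha-\gamma\kappa$, which is negative for $\gamma$ close to $1$. □

*Proof of the upper bound in Theorem 2.* Let $\alpha(x)=2\Phi(x)-1$, where $\Phi$ is the Gaussian distribution function. For $x\ge0$, concavity gives $\frac23\min\{x,1\}\le\alpha(x)\le x$. Writing $A=A_{\pi_0}$,

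$$\mathbf E\Delta_s=\epsilon\,\mathbb E_{\pi_0}\big[|A|\,\alpha(|A|/\tau)\big]\ge0,\qquad|\Delta_s|\le\epsilon\,\mathbb E_{\pi_0}|A|.$$

The target is aligned in the mean, so Theorem 1 and $|J|\le1$ bound the loss by $C\min\{1,\epsilon^2\sqrt H\}$.

With $\kappa=2\epsilon\le2/3$, we have $x(\alpha(x)-\kappa)\ge-3\kappa^2/8$ for all $x\ge0$. Hence $\mathbf E\Delta_s-\kappa\,\mathbf E|\Delta_s|\ge-\frac32\epsilon^3\tau$. Equation 10 bounds the normalized loss by $\frac92\epsilon^3\tau$. □

## A.4 PROOFS OF THEOREM 3 AND THE LOWER BOUND IN THEOREM 2

A **component** is a finite piece of an MDP with one entry state, some exits, a behavior policy and a random target. Its states and exits have integer heights in $[-b,b]$, with the entry at height $0$. Under $\pi_0$, each transition changes the height by zero in expectation.

Run the killed chain from the entry under the target. Let $X$ be the height of the exit reached, or of the last state visited if killing occurs first. Averaging over both the trajectory and the noise, suppose that $X$ has mean $-D<0$ and that killing occurs first with probability at most $\mu$.

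**Lemma 3** (Chaining components)**.** *Let $n=\lceil1/(4\mu)\rceil$ and $\Lambda\ge nD+3b\sqrt n$. There is an MDP whose cells are independent copies of the component, each entered at most once, such that*

$$V_{\pi_0}=\frac H\Lambda\cdot\text{height},\qquad J(\pi_0)=0,\qquad\mathbf EJ(\pi^\star)\le-\frac{nD}{2\Lambda}.$$

*For $\Lambda=nD+3b\sqrt n$, the loss is at least $\frac14\min\{1,\sqrt nD/(3b)\}$.*

*Proof.* Take a copy $(i,y)$ for each level $1\le i\le n$ and each integer $|y|\le\Lambda-b$, with its heights shifted by $y$. Identify an exit at level $i$ and height $y'$ with the entry of copy $(i+1,y')$. If there is no such copy, make the exit an absorbing state with one action. Start at the entry of $(1,0)$, and let the reward be the height divided by $\Lambda$.

The height is a martingale under $\pi_0$, which gives the formula for $V_{\pi_0}$. Under any policy, $\Lambda J(\pi)$ is the expected height of the last state visited.

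Each level uses fresh noise. The displacements and killing indicators of successive levels can therefore be generated as i.i.d. pairs, with displacements $X_1,\dots,X_n$. Kolmogorov's inequality gives

$$\Pr\Big(\max_{l\le n}\Big|\sum_{i\le l}(X_i+D)\Big|>2b\sqrt n\Big)\le\frac14.$$

Outside this event, all partial sums of the $X_i$ have magnitude at most $\Lambda-b$. Killing in the first $n-1$ levels has probability at most $(n-1)\mu\le1/4$. Every level is thus entered with probability at least $1/2$. Entry into level $i$ is independent of $X_i$, so the expected final height is at most $-nD/2$. □

**The loop component.** Fix $M'\ge1$ with $2M'^2\le H$, and put $p=1/M'^2$ and $\kappa'=\epsilon M'\le2/3$. There is one state, with three actions:

- *up* has behavior probability $p/2$ and exits at height $1$;
- *down* has behavior probability $p/2$, and either exits at height $-2$ or stays, with equal probabilities;
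- *wait* has behavior probability $1-p$ and stays. It is omitted if $p=1$.

Let $g=\xi M'\cdot(1,-1,0)$ with $\xi\in\{-1,0,1\}$. Set $z=M'^2/(H-1)\le1$ and $\beta=3+4z\in[3,7]$. At each step, the run ends by exit or killing with probability

$$1-\gamma+\frac{\gamma p}4(3+\kappa'\xi)=\frac{\gamma p}4(\beta+\kappa'\xi)\ge\frac p2.$$

The expected height gained in that step is $\gamma p\kappa'\xi$. Consequently,

$$D=-\mathbf E\Big[\frac{4\kappa'\xi}{\beta+\kappa'\xi}\Big]=4\kappa'\,\frac{\kappa'\,\mathbf E\xi^2-\beta\,\mathbf E\xi}{\beta^2-\kappa'^2}.\tag{11}$$

The expected number of visits is at most $2M'^2$. The killing probability is at most $2z$, so we may take $\mu=4M'^2/H$ and $b=2$.

**The two-stage component.** Fix an integer $j\ge1$ with $8j^2M^2\le H/2$. Take three segments, labeled $0,+,-$, each with interior coordinates $y\in\{-j+1,\dots,j-1\}$. The actions right, left and wait have behavior probabilities $p/2,p/2,1-p$, where $p=1/M^2$. All states share one fair sign $\xi$, with $g=\xi M\cdot(1,-1,0)$.

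The entry is the center of segment $0$, on which all heights are zero. Reaching its end $\pm j$ leads to the center of segment $\pm$. On segment $\pm$, the height is $\mp y$ and both ends are exits. The height is a martingale under $\pi_0$, and $b=j$.

Within a segment, the squared distance from the end opposite to the drift increases by at least $p$ per step in expectation. The same holds for either end when there is no drift. The expected exit time is therefore at most $4j^2M^2$ from any start. The component is visited at most $8j^2M^2$ times in expectation, and we may take $\mu=8j^2M^2/H$.

Let $Y$ be the final coordinate of a killed walk started at the center of a segment. A path ending at $y>0$ is $\big((1+\kappa\xi)/(1-\kappa\xi)\big)^y$ times as likely as its mirror image. Hence

$$\Pr(Y=y\mid\xi)-\Pr(Y=-y\mid\xi)=\xi\tanh(y\operatorname{artanh}\kappa)\Pr(|Y|=y),$$

where the law of $|Y|$ does not depend on $\xi$.

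Put $q=\Pr(|Y|=j)\ge1/2$ and $\psi=\tanh(j\operatorname{artanh}\kappa)\ge\frac34\min\{1,j\kappa\}$. The probability of entering segment $+$ minus that of entering segment $-$ is $\xi q\psi$. Also $\xi\,\mathbb E[Y\mid\xi]\ge jq\psi$. It follows that

$$\mathbb E[X\mid\xi]=-\xi q\psi\,\mathbb E[Y\mid\xi]\le-jq^2\psi^2,\qquad\text{so}\qquad D\ge\tfrac9{64}\,j\min\{1,j^2\kappa^2\}.\tag{12}$$

*Proof of Theorem 3.* Use fair signs, so that $\bar\pi=\pi_0$. Both components satisfy Assumption 1.

If $w\le6M$, use the loop component with $M'=\min\{M,\sqrt{m/2}\}\ge\max\{1,w/6\}$. Its cells have one state and are visited at most $m$ times in expectation. Equation 11 gives $D\ge4\kappa'^2/49$, and $n\ge H/(16M'^2)$. Thus

$$\sqrt nD/b\ge\epsilon^2M'\sqrt H/98\ge cv.$$

If $w>6M$, use the two-stage component with $j=\lfloor w/(6M)\rfloor\ge w/(12M)$. Its cells have fewer than $6j\le k$ states, and $8j^2M^2\le m/4$. Since $n\ge\max\{1,H/(32j^2M^2)\}$, equation 12 gives

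$$\sqrt nD/b\ge c\min\{1,\epsilon^2jM\sqrt H\}\ge c\min\{1,v\}.$$

Lemma 3 completes both cases. □

*Proof of the lower bound in Theorem 2.* Build the MDP of Lemma 3 from the loop component with $M'=1$, $n=\lceil H/16\rceil$ and

$$\Lambda=n\epsilon^2+6\sqrt n+\frac{28H}{\epsilon\tau}.$$

At every nonabsorbing state, the advantages are $\pm\gamma H/\Lambda$. The sign target has $g=\xi\cdot(1,-1)$, where $\xi$ is half the difference of the two estimated signs. These variables are i.i.d. across states, with

$$0\le\mathbf E\xi=\alpha\Big(\frac{\gamma H}{\Lambda\tau}\Big)\le\frac\epsilon{28},\qquad\mathbf E\xi^2=\frac{1+(\mathbf E\xi)^2}2\ge\frac12.$$

Equation 11 gives $\epsilon^2/49\le D\le\epsilon^2$. In particular, $\Lambda\ge nD+6\sqrt n$, so Lemma 3 applies. The loss is at least

$$\frac{n\epsilon^2}{98\Lambda}\ge c\min\{1,\epsilon^2\sqrt H,\epsilon^3\tau\}.\qquad\square$$

## A.5 PROOF OF PROPOSITION 2

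Let $K=\lceil\sqrt H\rceil$. The states are $-K,\dots,K$, the ends are absorbing, the start is $0$, and $r(x)=x/K$. At an interior state, $\pi_0$ moves left or right with equal probabilities. The target moves right with probability $(1+\epsilon\xi_x)/2$, where the $\xi_x$ are independent fair signs. We index returns, values and visit counts by $\xi$.

*Step 1 (a regular environment).* Define an increasing function $S$ with $S(0)=0$ through its increments $\delta_x=S(x+1)-S(x)$:

$$\delta_{-K}=1,\qquad(1+\epsilon\xi_x)\delta_x=(1-\epsilon\xi_x)\delta_{x-1}.$$

Then $S$ is a martingale along the walk without killing. The sequence $\log\delta_x$ is a symmetric random walk with steps of magnitude at most $2.5\epsilon$, and $\epsilon^2K\le2$. By Kolmogorov's inequality, the event $\mathcal G=\{\max_x|\log\delta_x|\le10\}$ has probability at least $3/4$.

*Step 2 (visits and value differences).* On $\mathcal G$, Chebyshev's inequality applied to $S$ bounds the probability of absorption by time $t$ by $e^{40}t/H$. Summing over $0\le t\le e^{-40}H/2$ gives $\sum_{|x|<K}N_\xi(x)\ge cH$.

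Couple walks from $x+1$ and $x-1$ so that they merge on meeting and share their killing time. Parity and absorption keep them ordered. Their last states $X^+\ge X^-$ satisfy

$$V_\xi(x+1)-V_\xi(x-1)=\frac HK\,\mathbb E[X^+-X^-]\ge0.$$

On $\mathcal G$, the martingale property gives $\mathbb E[X^+-X^-]\ge e^{-10}\big(S(x+1)-S(x-1)\big)\ge2e^{-20}$.

*Step 3 (variance).* Let $\xi^x$ be $\xi$ with the sign at $x$ flipped. By equation 2,

$$\mathbf E[\xi_x\eta(\xi)]=\tfrac12\mathbf E\big[\xi_x(\eta(\xi)-\eta(\xi^x))\big]=\frac{\gamma\epsilon}2\,\mathbf E\Big[N_{\xi^x}(x)\big(V_\xi(x+1)-V_\xi(x-1)\big)\Big].$$

Equation 8 gives $N_{\xi^x}(x)\ge N_\xi(x)/5$. The integrands are nonnegative, so restricting to $\mathcal G$ yields $\sum_x\mathbf E[\xi_x\eta]\ge c\,\epsilon H^2/K$. The signs are orthonormal, so Bessel's inequality and Cauchy–Schwarz give

$$\mathbf{Var}\,J(\pi^\star)\ge\frac1{2KH^2}\Big(\sum_x\mathbf E[\xi_x\eta]\Big)^2\ge\frac{c\,\epsilon^2H^2}{K^3}\ge c\,\epsilon^2\sqrt H.\qquad\square$$
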